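# Minimax Semi-supervised Matrix Completion in Polynomial Time under Every Low-Rank Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a bounded $n\times n$ matrix $G$ of rank $r$ when entries are drawn from an unknown distribution $P$ of rank $d$. The learner receives $N$ entries with noisy labels and $M$ entries without labels. Let $s\in[0,1]$ measure how strongly the row and column spaces of $G$ are expressed in $P$. For fixed ranks $d\ge2$ and $r\ge1$, we show that the minimax excess squared risk is
$$\frac1N+\min\Big\{1,\frac{n}{N+s^2M}\Big\}$$
up to logarithmic factors. A single polynomial-time estimator attains this rate without knowing $s$. We assume no incoherence, no conditioning, and no bounds on the marginals or entries of $P$. The main step is the case $M=0$: **the fast rate $\widetilde O(n/N)$ is attainable in polynomial time under every sampling distribution of fixed rank**. In this generality, the polynomial-time guarantees in the literature are of order $\sqrt{n/N}$.

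## 1 Introduction

*Matrix completion* asks for a prediction of every entry of a low-rank matrix $G$ from noisy observations of a few of them. In recommender systems, users choose what they consume, so the observed positions are far from uniform. This affects the problem in two ways. The positions alone (the *implicit feedback*) are plentiful and may carry information about the ratings (the *explicit feedback*). At the same time, uneven sampling invalidates the standard analysis of convex methods. Their excess squared risk is $\widetilde O(rn/N)$ under nearly uniform sampling, but the known guarantee under general sampling is $O(\sqrt{rn/N})$.

Ledent, Soo and Nong (2025) proposed a model in which the sampling distribution $P$ has low rank and shares its subspaces with $G$. They proved a bound with leading terms $\widetilde O(\sqrt{nr/M}+\sqrt{dr/N})$. It requires $P$ to be incoherent and well conditioned, with nearly uniform marginals and bounded entries. They asked whether the last two assumptions can be removed, and whether fast rates hold.

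The broader questions are how many ratings an implicit interaction is worth, and whether low rank of $P$ is enough by itself for efficient learning at the optimal rate. We answer both for the squared loss and fixed ranks. Our contributions are:

- We give a polynomial-time estimator with risk $\widetilde O(n/N)$ under **every** unknown $P$ of rank $d$. It needs no unlabeled data and no relation between $P$ and $G$ (Theorem 1).
- When $G$ is aligned with $P$ at strength $s$, we obtain the risk $\widetilde O(1/N+n/(N+s^2M))$ in polynomial time, with no further assumption on $P$ (Theorem 2). For fixed ranks and constant $s$, this gives the square of the earlier rate.
- We prove a matching lower bound for all $N$, $M$ and $s$ (Theorem 3). Thus one unlabeled sample is worth $s^2$ labeled samples, apart from a term $1/N$ that only labels can reduce.

## 2 Related Works

**Matrix completion under nonuniform sampling.** Nuclear norm methods attain the fast rate under product sampling (Negahban and Wainwright 2012), or when all probabilities are at least a constant multiple of $n^{-2}$ (Klopp 2014). Foucart et al. (2019) treat patterns that are spectrally close to a rank-one matrix. Max-norm methods apply to all distributions, but give the square-root rate at a constant noise level (Srebro and Shraibman 2005; Foygel and Srebro 2011; Cai and Zhou 2016). Exhaustive search over a net of rank-$r$ matrices gives $\widetilde O(rn/N)$ for every $P$, in time exponential in $n$. The content of Theorem 1 is therefore computational.

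**Informative missingness and side information.** The closest work is Ledent, Soo and Nong (2025). Ma and Chen (2019) and Chen et al. (2026) use low-rank logistic models for the observation probabilities, the latter with factors shared with the ratings. Their bounds concern the unweighted error and deteriorate with the smallest probability. Yang and Ma (2026) and Agarwal, Choi and Yuan (2026) study side information that is supplied to the learner.

**Low-rank distributions and weights.** Jain and Orlitsky (2020) and Chhor, Klopp and Tsybakov (2024) estimate low-rank probability matrices in $\ell_1$ at the rate $\widetilde O(\sqrt{dn/N})$. Applying such bounds to $P$ and to the entrywise product $P\circ G$ again gives a square-root rate for $G$. We borrow degree normalization from the first paper and spectral estimation on submatrices from the second. In weighted low-rank approximation, Razenshteyn, Song and Woodruff (2016) and Woodruff and Yasuda (2024) exploit the low rank of entrywise products, and Musco, Musco and Woodruff (2021) use rectangle covers.

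**Tools.** Our family of rectangles is inspired by the container method (Kleitman and Winston 1982). Lemma 6 uses the rank bound for fooling sets (Dietzfelbinger, Hromkovič and Schnitger 1996). We turn an identifiability proof into a semidefinite program by the sum-of-squares method (Lasserre 2001; Barak and Steurer 2014). The parameter $s$ is related to the independence coefficient of Kleinberg and Sandler (2008).

## 3 Main Results

### 3.1 Learning Setting and Assumptions

Let $P$ be a probability mass function on $[n]\times[n]$, with row marginals $p_i$ and column marginals $q_j$. Rectangular problems are included by padding with zeros. The learner receives independent samples of two kinds:

- $N$ *labeled* samples $(\xi,y)$ with $\xi\sim P$;
- $M$ *unlabeled* samples $\xi\sim P$.

**Assumption 1 (Bounded Labels).** We have $|y|\le1$ and $\mathbb E[y\mid\xi]=G_\xi$, where $G\in[-1,1]^{n\times n}$.

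**Assumption 2 (Low Ranks).** We have $\operatorname{rank}P\le d$ and $\operatorname{rank}G\le r$, for known integers $1\le d,r\le n$.

The excess squared risk of a predictor $Z$ is
$$\|Z-G\|_P^2=\sum_{i,j}P_{ij}(Z_{ij}-G_{ij})^2 .$$

Assumption 2 concerns the ordinary rank, so $P$ need not be a mixture of a few product distributions. A nonnegative matrix of rank three can require $\Omega(\sqrt n)$ such components (Fiorini, Rothvoß and Tiwary 2012).

**Definition 1 (Alignment).** For $s\in[0,1]$, the pair $(P,G)$ is *$s$-aligned* if there are $\pi,\pi'\in[0,1]$ and $K,K'\in[-1,1]^{n\times n}$ such that, for all $i,j$,
$$s\max(p_i,\pi)\,G_{ij}=(PK)_{ij},\qquad s\max(q_j,\pi')\,G_{ij}=(K'P)_{ij}.$$

Every pair is $0$-aligned. For $\pi=0$, the first identity says that $sG_{ij}$ is the mean of a bounded statistic of an item consumed by user $i$.

The thresholds $\pi,\pi'$ make the definition include the model of Ledent, Soo and Nong (2025). There $G=PP^+G$, where $P^+$ is the pseudoinverse. Take $\pi=\max_ip_i$ and $K=s\pi P^+G$, and argue symmetrically for $K'$. In their notation, an $m\times n$ problem has $\pi\le\kappa_1/m$ and $\|P\|\ge(mn)^{-1/2}$, so the entries of $P^+G$ are bounded by $\kappa_*\mathbf y^*\sqrt d\,m$. Their assumptions therefore imply alignment with
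$$s^{-1}=\kappa_1\kappa_*\sqrt d\,\max(\mathbf x^*,\mathbf y^*).$$

### 3.2 Model

A *rectangle* is a set $A\times B$ of entries. The estimator has four steps, which are specified in full in the appendices.

- **Step 1.** From half of the labeled sample, build a polynomial-size family of rectangles on which $P$ has small row and column sums. On each rectangle, estimate $P$ and $P\circ G$ by a truncated singular value decomposition (Appendix B).
- **Step 2.** Solve a semidefinite relaxation of the search for a rank-$r$ matrix consistent with all these estimates. This gives a predictor $\widehat Z$ (Appendix C).
- **Step 3.** From the unlabeled sample, compute $d$ features for each row and column, and list the predictors in a net built on these features (Appendix D).
- **Step 4.** Among $0$, $\widehat Z$ and this list, return the predictor $\widehat G$ with the smallest squared error on the remaining labels.

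Running times count arithmetic operations, with the singular value decomposition as a polynomial-time primitive. The letters $c$ and $C$ denote positive absolute constants.

### 3.3 Main Results

**Theorem 1 (Fast Rate under Every Low-rank Distribution).** *Suppose that Assumptions 1 and 2 hold. Given $N\ge2$ labeled samples, Steps 1 and 2 run in time $(n+N)^{O(d^3r^5)}$ and return $\widehat Z\in[-1,1]^{n\times n}$ with*
$$\mathbb E\|\widehat Z-G\|_P^2\le(2dr\log_2N)^{Cd}\,\frac nN .$$

**Theorem 2 (Semi-supervised Upper Bound).** *Suppose that Assumptions 1 and 2 hold. Let $N\ge4$, $M\ge0$ and $\ell=\log(n+N+M)$. The estimator $\widehat G$ runs in time $(n+N+M)^{O(d^3r^5)}$. For every $s$ such that $(P,G)$ is $s$-aligned,*
$$\mathbb E\|\widehat G-G\|_P^2\le C\,\frac{dr\ell}{N}+C\min\Big\{1,\ (2dr\ell)^{Cd}\,\frac nN,\ \frac{r^4\ell\,n}{s^2M}\Big\}.$$

**Theorem 3 (Lower Bound).** *Let $n\ge d\ge2$, $r\ge1$, $N\ge1$, $M\ge0$ and $s\in[0,1]$. For every estimator $\widehat G$, there is an $s$-aligned instance satisfying Assumptions 1 and 2 on which*
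$$\mathbb E\|\widehat G-G\|_P^2\ge c\Big(\frac1N+\min\Big\{1,\frac n{N+s^2M}\Big\}\Big).$$

Since $\min\{n/N,\,n/(s^2M)\}\le2n/(N+s^2M)$, the two bounds match.

**Corollary 1.** *For fixed $d\ge2$ and $r\ge1$, the minimax risk over $s$-aligned instances is $1/N+\min\{1,n/(N+s^2M)\}$ up to a power of $\ell$. One polynomial-time estimator attains it simultaneously for all $s$.*

The instances in Theorem 3 have uniform marginals, incoherent factors, and probabilities within a factor of two of uniform. For $s>0$, they also satisfy the shared-subspace assumption. For fixed ranks, these regularity conditions therefore change the minimax rate by at most logarithmic factors.

**Remarks on the proof of Theorem 1.** The matrices $P$ and $P\circ G$ have low rank, so one can estimate both and divide. This is inaccurate where $P_{ij}$ is small, because the spectral noise is governed by the larger probabilities elsewhere. Restricting to a rectangle on which all probabilities are small removes that noise. Two difficulties remain.

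The first is that these rectangles are unknown, and most entries may never be sampled. We locate them approximately by repeated spectral refinement.

The second is that the rare entries need not lie in a few such rectangles. For example, $P_{ij}\propto\langle u_i,v_j\rangle^2$ with $u_i,v_j\in\mathbb R^3$ has rank at most six, and its rare entries are the near-incidences between arbitrary points and lines. We control them indirectly. If $Z$ has rank $r$, the error matrix $Q_{ij}=P_{ij}(Z_{ij}-G_{ij})^2$ is nonnegative and has low rank. We show that such a matrix must put a substantial share of its mass on entries that a few rectangles do control. The argument involves only boundedly many rows and columns at a time, so it also holds for a semidefinite relaxation of bounded degree.

## 4 Conclusion

For fixed ranks, low rank of the sampling distribution suffices for learning at the minimax rate in polynomial time, up to logarithmic factors. The value of implicit feedback is then determined by the alignment $s$.

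The result is theoretical. The exponent of the running time grows with $d$ and $r$, and the power of the logarithm grows with $d$. We do not claim optimal dependence on the ranks. Unlike the bound of Ledent, Soo and Nong (2025), ours is specific to the squared loss and to an exactly low-rank $G$. We leave open whether the fast rate is attainable in time polynomial in the ranks as well.

## References

- Agarwal, A.; Choi, J.; Yuan, M. 2026. Flexible matrix estimation with side information. arXiv:2603.24833.
- Barak, B.; Steurer, D. 2014. Sum-of-squares proofs and the quest toward optimal algorithms. *Proc. ICM*.
- Cai, T. T.; Zhou, W.-X. 2016. Matrix completion via max-norm constrained optimization. *Electron. J. Stat.*
- Chen, X.; Niu, X.; Xu, G.; Zhu, J. 2026. Noisy matrix completion under informative missingness. arXiv:2610.04859.
- Chhor, J.; Klopp, O.; Tsybakov, A. B. 2024. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
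- Dietzfelbinger, M.; Hromkovič, J.; Schnitger, G. 1996. A comparison of two lower-bound methods for communication complexity. *Theoret. Comput. Sci.*
- Fiorini, S.; Rothvoß, T.; Tiwary, H. R. 2012. Extended formulations for polygons. *Discrete Comput. Geom.*
- Foucart, S.; Needell, D.; Pathak, R.; Plan, Y.; Wootters, M. 2019. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.
- Foygel, R.; Srebro, N. 2011. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.
- Goreinov, S. A.; Tyrtyshnikov, E. E. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*
- Györfi, L.; Kohler, M.; Krzyżak, A.; Walk, H. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Jain, A.; Orlitsky, A. 2020. Linear-sample learning of low-rank distributions. arXiv:2010.00064.
- Kleinberg, J.; Sandler, M. 2008. Using mixture models for collaborative filtering. *J. Comput. Syst. Sci.*
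- Kleitman, D. J.; Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.*
- Klopp, O. 2014. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*.
- Lasserre, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*
- Ledent, A.; Soo, M. C.; Nong, M. H. 2025. Generalization bounds for semi-supervised matrix completion with distributional side information. arXiv:2511.13049.
- Ma, W.; Chen, G. H. 2019. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. *NeurIPS*.
- Musco, C.; Musco, C.; Woodruff, D. P. 2021. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*.
- Negahban, S.; Wainwright, M. J. 2012. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*.
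- Razenshteyn, I.; Song, Z.; Woodruff, D. P. 2016. Weighted low rank approximations with provable guarantees. *STOC*.
- Srebro, N.; Shraibman, A. 2005. Rank, trace-norm and max-norm. *COLT*.
- Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Woodruff, D. P.; Yasuda, T. 2024. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.
- Yang, Y.; Ma, C. 2026. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\Vert\cdot\Vert_{\rm Fr}$ | Frobenius norm |
| $\Vert f\Vert_p^2$ | $\sum_ip_if_i^2$, and likewise for $q$ |
| $X\circ X'$ | Entrywise product, whose rank is at most the product of the ranks |
| $F$ | $P\circ G$, of rank at most $dr$ |
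| $X_R$ | $X$ with the entries outside $R$ set to zero |
| $X(S)$ | Sum of the entries of $X$ in the set $S$ |
| $X(i,B)$, $X(A,j)$ | $X(\{i\}\times B)$, $X(A\times\{j\})$ |
| $\widehat P$, $\widehat F$ | Averages of $e_ie_j^\top$ and $y\,e_ie_j^\top$ over a batch of samples |
| $[\,\cdot\,]_b$ | Entrywise clipping to $[-b,b]$ |

Facts 1–5 are collected in Appendix F.

## B Locating the Regions of Small Sampling Probability

In Appendices B and C, $N$ is the number of labeled samples given to Steps 1 and 2. Set
$$L=1000\,d\lceil\log_2N\rceil,\qquad \eta=L^2/N,\qquad\theta_t=L^{-t},$$
and assume $N\ge L^2n$. Let $t_*$ be the largest $t$ with $\theta_t\ge\eta$. Then $L^{t_*}\le N$ and $t_*\le L/(1000d)$. Split the sample into $L$ batches of size $N_0=\lfloor N/L\rfloor$, so that $N_0\eta\ge L/2$.

### B.1 Construction of the Rectangles

We build lists $\mathcal R_0,\dots,\mathcal R_{t_*}$ of rectangles, starting from $\mathcal R_0=\{[n]\times[n]\}$. Each level $t$ uses two fresh batches. For every $R=A\times B\in\mathcal R_t$ we perform (a), followed by (b) and (c) if $t<t_*$.

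**(a) Estimation.** Using the first batch, let $\widetilde P_R$ and $\widetilde F_R$ be the truncated singular value decompositions of $\widehat P_R$ and $\widehat F_R$, at ranks $d$ and $dr$ respectively. Both are supported on $R$.

**(b) Branching.** Call a column $j\in B$ *tame* if column $j$ of $\widetilde P_R$ has $\ell_1$ norm at most $2\theta_t$. Choose a maximal-volume basis $x_1,\dots,x_{d'}$ among the tame columns of $\widetilde P_R$ (Fact 4), where $d'\le d$. Put $h_i=\theta_t/n+\sum_o|x_o(i)|$. For each $z\in(L^{-2}\mathbb Z\cap[-1,1])^{d'}$, define
$$A_z=\Big\{i\in A:\ \Big|\sum_oz_ox_o(i)\Big|\le L^{-2}h_i\Big\}.$$
Define sets $B_{z'}\subseteq B$ in the same way from the transpose of $\widetilde P_R$.

**(c) Trimming.** Using the second batch, add to $\mathcal R_{t+1}$, for every pair $(z,z')$, the *child*
$$\{i\in A_z:\widehat P(i,B_{z'})\le\theta_{t+1}/2\}\times\{j\in B_{z'}:\widehat P(A_z,j)\le\theta_{t+1}/2\}.$$

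Let $\mathcal R$ be the concatenation of the lists, and write $\theta_R=\theta_t$ for $R\in\mathcal R_t$. Each rectangle has at most $(2L^2+1)^{2d}\le L^{5d}$ children. Hence $|\mathcal R|\le2N^{5d}$, and the construction takes time $N^{O(d)}$.

**Lemma 1.** *With probability at least $1-1/N$, the following statements hold for all $R\in\mathcal R$.*

1. *Every row sum and column sum of $P_R$ is at most $\theta_R$.*
2. *We have*
$$\|\widetilde P_R-P_R\|\le2\sqrt{\eta\theta_R},\quad \|\widetilde P_R-P_R\|_{\rm Fr}^2\le8d\eta\theta_R,\quad\|\widetilde F_R-F_R\|_{\rm Fr}^2\le8dr\eta\theta_R .$$
3. *Step (c) keeps every $i\in A_z$ with $P(i,B_{z'})\le\theta_R/(4L)$, and every $j\in B_{z'}$ with $P(A_z,j)\le\theta_R/(4L)$.*

*Proof.* We proceed level by level, conditioning on the batches already used. Statement 1 is clear at level zero.

Suppose statement 1 holds for $R$. Apply Fact 1 with $b=1$, $v=\theta_R$ and $u=\sqrt{\eta\theta_R}\le\theta_R$. Each of $\|\widehat P_R-P_R\|$ and $\|\widehat F_R-F_R\|$ exceeds $u$ with probability at most $2ne^{-0.3N_0\eta}$. Outside these events, Fact 3 gives statement 2.

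By Fact 2, a test in (c) keeps a row or column of true mass at most $\theta_{t+1}/4$, and discards one of true mass above $\theta_{t+1}$, except with probability $e^{-N_0\eta/12}$. This gives statement 3, and statement 1 at the next level.

There are at most $(2n+2)\cdot2N^{5d}$ failure events. Each has probability at most $2ne^{-L/24}\le2nN^{-60d}$, so a union bound completes the proof. ∎

We call the event of Lemma 1 the *good event*. The rest of Appendices B and C is deterministic and assumes this event.

### B.2 Covering Properties

**Lemma 2.** *For all probability vectors $\alpha,\beta$ on $[n]$, there is $R=A\times B\in\mathcal R$ with $\alpha(A)\ge3/4$, $\beta(B)\ge3/4$ and*
$$\theta_R\le\theta^*:=L^6\big(n\,\alpha^\top P\beta+\eta n^2\|\alpha\|^2\|\beta\|^2\big).$$

*Proof.* Put $\sigma=\|\alpha\|\|\beta\|$. Both norms are at least $n^{-1/2}$, so $n\sigma\ge1$ and $\sqrt n\|\beta\|\le n\sigma$.

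Consider $R=A\times B\in\mathcal R_t$ with $\theta:=\theta_t>\theta^*$. Then $\theta>L^6\eta$, so $t<t_*$. Moreover,
$$n\,\alpha^\top P\beta\le L^{-3}\theta,\qquad n\sigma\sqrt{\eta\theta}\le L^{-3}\theta.\tag{B.1}$$
We will find a child of $R$ that loses at most $32d/L$ of the mass of each of $\alpha$ and $\beta$. Write $E=\widetilde P_R-P_R$.

If $j\in B$ is not tame, column $j$ of $E$ has $\ell_1$ norm above $\theta$. By Cauchy–Schwarz, such columns have total $\beta$-mass at most
$$\theta^{-1}\sqrt n\,\|\beta\|\,\|E\|_{\rm Fr}\le\sqrt{8d}\,L^{-3}\le1/L.\tag{B.2}$$

Let $\beta'$ be the restriction of $\beta$ to the tame columns, and let $f=\widetilde P_R\beta'$. By Fact 4, $f$ is a combination of the $x_o$ with coefficients in $[-1,1]$. Rounding these coefficients gives a grid point $z$ such that, for every $i$,
$$\Big|f_i-\sum_oz_ox_o(i)\Big|\le L^{-2}\sum_o|x_o(i)| .$$
Consequently $|f_i|>L^{-2}\theta/n$ on $A\setminus A_z$, and $|f_i|\le2L^{-2}h_i$ on $A_z$.

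The first of these bounds, together with (B.1), gives
$$\alpha(A\setminus A_z)\le\frac{L^2n}\theta\sum_i\alpha_i|f_i|\le\frac{L^2n}{\theta}\big(\alpha^\top P\beta+2\sigma\sqrt{\eta\theta}\big)\le\frac3L.\tag{B.3}$$
The second, together with $\sum_ih_i\le3d\theta$, gives
$$\sum_j\beta_j'P(A_z,j)=\sum_{i\in A_z}(f-E\beta')_i\le6dL^{-2}\theta+2n\sigma\sqrt{\eta\theta}\le7dL^{-2}\theta .$$
By Markov's inequality,
$$\beta'\{j:P(A_z,j)>\theta/(4L)\}\le28d/L.\tag{B.4}$$

Choose $z'$ by the transposed argument, and take the child indexed by $(z,z')$. By Lemma 1(3), a column of $B$ can be lost only if it is not tame, is counted in (B.4), or lies outside $B_{z'}$. By (B.2), (B.4) and the transpose of (B.3), the lost $\beta$-mass is at most $32d/L$. The same bound holds for $\alpha$.

Start at the root and pass to such a child until $\theta_t\le\theta^*$. This takes at most $t_*\le L/(1000d)$ steps, so the total loss on each side is less than $1/4$. ∎

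**Lemma 3.** *Let $\tau>0$, and let $W$ be any rectangle on which $P_{ij}\le\tau$. There are at most $L^3$ rectangles $R\in\mathcal R$, each with $\theta_R\le2L^6n\tau$, that cover all but at most $L^6n\eta/\tau$ entries of $W$.*

*Proof.* We choose the rectangles greedily. Let $\Omega\subseteq W$ be the uncovered set, and suppose $|\Omega|>L^6n\eta/\tau$.

Group the rows meeting $\Omega$ by the dyadic order of their number of entries in $\Omega$, and do the same for the columns. There are at most $m=1+\log_2n\le L/2$ groups on each side. Hence some row group $A_0$ and column group $B_0$ satisfy $|\Omega'|\ge|\Omega|/m^2$, where $\Omega'=\Omega\cap(A_0\times B_0)$.

Let $\alpha,\beta$ be the marginals of the uniform distribution on $\Omega'$. A row of $A_0$ contains at most $2|\Omega|/|A_0|$ entries of $\Omega$. Therefore $\|\alpha\|^2\le\max_i\alpha_i\le2m^2/|A_0|$, and likewise $\|\beta\|^2\le2m^2/|B_0|$. Since $|A_0||B_0|\ge|\Omega'|$,
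$$\|\alpha\|^2\|\beta\|^2\le\frac{4m^6}{|\Omega|}\le\frac{\tau}{n\eta}.$$
Also $\alpha^\top P\beta\le\tau$, because $W$ is a rectangle.

Lemma 2 now gives a rectangle with $\theta_R\le2L^6n\tau$ that contains at least half of $\Omega'$. It covers at least a fraction $L^{-2}$ of $\Omega$. Since $n^2e^{-L}<1$, the procedure stops within $L^3$ steps. ∎

## C Bounding the Error from the Labeled Samples

### C.1 Entries Controlled by the Rectangles

Let $\bar P_{ij}=P_{ij}+N^{-2}$. This matrix has rank at most $d+1$ and entries in $[N^{-2},2]$. For a set $J$ of between $1$ and $d+1$ columns, write $i\sim_Ji'$ if
$$\lfloor\log_2\bar P_{ij}\rfloor=\lfloor\log_2\bar P_{i'j}\rfloor\quad\text{for all }j\in J.$$
This equivalence relation has at most $L^{d+1}$ classes. Define
$$S_J=\{(i,j):\ \bar P_{i'j}\le4d\,\bar P_{ij}\text{ for every }i'\sim_Ji\}.$$
These sets appear only in the analysis.

**Lemma 4.** *For each $J$, there are weights $\lambda_R\ge0$ and a set $\Omega_J$ of entries such that*
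$$\sum_{R\in\mathcal R}\lambda_R\theta_R\le L^{d+12}n,\qquad P(\Omega_J)\le2L^{d+8}n\eta,$$
*and $P_e\sum_{R\ni e}\lambda_R\ge1$ for every entry $e\in S_J\setminus\Omega_J$.*

*Proof.* Put all entries with $P_e<N^{-2}$ into $\Omega_J$. Their total mass is at most $n^2/N^2\le n\eta$.

Group the other entries of $S_J$ by the class $A$ of their row and by the power of two $\rho$ with $\rho\le P_e<2\rho$. There are at most $L^{d+2}$ groups. Fix one, and let $B$ be the set of columns that it meets. On the group we have $\bar P_e\le4\rho$. The definition of $S_J$ then gives $P_{ij}\le16d\rho$ on all of $A\times B$.

Apply Lemma 3 to $A\times B$ with $\tau=16d\rho$. Add the uncovered entries to $\Omega_J$; their mass is at most $L^6n\eta$. Add $1/\rho$ to the weight of each covering rectangle. This ensures the required inequality on the covered entries of the group, and increases $\sum_R\lambda_R\theta_R$ by at most $32dL^9n\le L^{10}n$. Summing over the groups proves the lemma. ∎

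For columns $j_1,\dots,j_T$ and $D\subseteq[T]$, write $j(D)=\{j_o:o\in D\}$.

**Lemma 5.** *For every row $i$ and all columns $j_1,\dots,j_T$, there is $D\subseteq[T]$ with $1\le|D|\le d+1$ such that $(i,j_\nu)\in S_{j(D)}$ for all $\nu\in[T]$.*

*Proof.* Let $v_\nu$ be column $j_\nu$ of $\bar P$, divided by $\bar P_{ij_\nu}$. Let $D$ index a maximal-volume basis among these vectors. If $i'\sim_{j(D)}i$, then $0<v_o(i')\le2$ for each $o\in D$. Fact 4 gives $v_\nu(i')\le2(d+1)\le4d$ for every $\nu$. ∎

### C.2 A Local Inequality for Nonnegative Low-rank Matrices

Set
$$k=4dr^2,\qquad T=(2d+3)(k^2+1).$$
Call a triple $(\mu,\nu,D)$ *admissible* if $\mu,\nu\in[T]$ are distinct, $D\subseteq[T]\setminus\{\nu\}$ and $1\le|D|\le d+1$. There are at most $T^{d+3}$ admissible triples.

**Lemma 6.** *Let $Q$ be an entrywise nonnegative matrix of rank at most $k$. For all rows $i_1,\dots,i_T$ and columns $j_1,\dots,j_T$, with repetitions allowed,*
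$$\prod_{o=1}^TQ_{i_oj_o}\le k^2\sum_{(\mu,\nu,D)\ \mathrm{admissible}}\mathbf 1\{(i_\mu,j_\nu)\in S_{j(D)}\}\;Q_{i_\mu j_\nu}Q_{i_\nu j_\mu}\prod_{o\ne\mu,\nu}Q_{i_oj_o}.$$

*Proof.* We may assume that the left side is positive. For each $\mu$, let $D_\mu$ be the set given by Lemma 5 for the row $i_\mu$. Join distinct $\mu,\nu\in[T]$ if $\nu\in D_\mu$ or $\mu\in D_\nu$. This graph has average degree at most $2d+2$. By Turán's theorem, it has an independent set $I$ of size $T/(2d+3)=k^2+1$.

Consider the matrix
$$H_{\mu\nu}=\frac{Q_{i_\mu j_\nu}Q_{i_\nu j_\mu}}{Q_{i_\mu j_\mu}Q_{i_\nu j_\nu}},\qquad\mu,\nu\in I.$$
Up to diagonal scaling, it is the entrywise product of a matrix of rank at most $k$ with its transpose. Its rank is therefore at most $k^2$, so it is singular and cannot be strictly diagonally dominant. Since its diagonal entries equal one, $H_{\mu\nu}\ge k^{-2}$ for some $\mu\ne\nu$.

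Because $I$ is independent, $\nu\notin D_\mu$. The triple $(\mu,\nu,D_\mu)$ is thus admissible, and its indicator equals one. This term alone proves the inequality. ∎

### C.3 The Semidefinite Program

Introduce $2n$ variables $a_1,\dots,a_n,b_1,\dots,b_n$, each ranging over the finite set $(N^{-1}\mathbb Z\cap[-1,1])^r$. Let $\mathcal F_m$ be the linear span of the real functions that depend on at most $m$ of these variables. Define
$$Z_{ij}=\langle a_i,b_j\rangle,\qquad\phi_R=\|\widetilde P_R\circ Z-\widetilde F_R\|_{\rm Fr}^2\in\mathcal F_2 .$$

Step 2 finds a linear functional $\widetilde{\mathbb E}$ on $\mathcal F_{4T}$ satisfying
$$\widetilde{\mathbb E}[1]=1,\qquad\widetilde{\mathbb E}[f^2]\ge0\quad\text{for all }f\in\mathcal F_{2T},\tag{C.1}$$
$$\widetilde{\mathbb E}[g\,\phi_R]\le64\,dr^2\eta\theta_R\,\widetilde{\mathbb E}[g].\tag{C.2}$$
In (C.2), $R$ ranges over $\mathcal R$, and $g$ ranges over the indicators of assignments to at most $2T-2$ variables. This is a semidefinite program of size $N^{O(rT)}$. The output is $\widehat Z=[\widetilde{\mathbb E}Z]_1$.

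**Proposition 1.** *On the good event, the program is feasible, and every solution satisfies*
$$\|\widehat Z-G\|_P^2\le\Xi:=k^2T^{d+3}r^2L^{d+13}\,n\eta .$$

*Proof.* **Feasibility.** Apply Fact 4 to the columns of $G$. This writes $G_{ij}$ as the inner product of a row vector and a column vector in $[-1,1]^r$. Rounding them gives an assignment whose matrix $Z^\circ$ satisfies $|Z^\circ_{ij}|\le r$ and $|Z^\circ_{ij}-G_{ij}|\le2r/N$. We have
$$\widetilde P_R\circ Z^\circ-\widetilde F_R=(\widetilde P_R-P_R)\circ Z^\circ+P_R\circ(Z^\circ-G)+(F_R-\widetilde F_R).$$
By Lemma 1 and $1/N\le\sqrt{\eta\theta_R}$, the Frobenius norm of this matrix is at most
$$\big(r\sqrt{8d}+2r+\sqrt{8dr}\big)\sqrt{\eta\theta_R}\le8r\sqrt{d\eta\theta_R}.$$
Evaluation at this assignment therefore solves the program.

**The error on $S_J$.** Fix any solution. A nonnegative function of at most $2T$ variables is a square. So $\widetilde{\mathbb E}$ preserves every pointwise inequality that involves at most $2T$ variables. By linearity, (C.2) holds for every nonnegative function $g$ of at most $2T-2$ variables. Fix such a $g$, and put
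$$\Delta=Z-G,\qquad Q=P\circ\Delta\circ\Delta .$$
For every assignment, $|\Delta_e|\le2r$, and $Q$ is nonnegative with rank at most $d(2r)^2=k$.

For $e\in R$, the following inequality involves only two variables:
$$(P_e\Delta_e)^2\le3(\widetilde P_R\circ Z-\widetilde F_R)_e^2+3r^2(\widetilde P_R-P_R)_e^2+3(\widetilde F_R-F_R)_e^2 .$$
Multiply it by $g$, apply $\widetilde{\mathbb E}$, and sum over $e\in R$. By (C.2) and Lemma 1,
$$\sum_{e\in R}\widetilde{\mathbb E}\big[g\,(P_e\Delta_e)^2\big]\le240\,dr^2\eta\theta_R\,\widetilde{\mathbb E}[g].$$
For $e\in S_J$, Lemma 4 gives another inequality in two variables:
$$Q_e\le\sum_{R\ni e}\lambda_R(P_e\Delta_e)^2+4r^2P_e\,\mathbf 1\{e\in\Omega_J\}.$$
Combine the last two displays, using $240dL^{d+12}+8L^{d+8}\le L^{d+13}$. For every $J$, we obtain
$$\widetilde{\mathbb E}[g\,Q(S_J)]\le\varepsilon\,\widetilde{\mathbb E}[g],\qquad\varepsilon:=r^2L^{d+13}n\eta.\tag{C.3}$$

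**The total error.** Let $x=\sum_eQ_e=\|Z-G\|_P^2$. The inequality in Lemma 6 involves at most $2T$ variables. Apply $\widetilde{\mathbb E}$ to it, and sum over all $i_1,j_1,\dots,i_T,j_T$. The left side becomes $\widetilde{\mathbb E}[x^T]$.

On the right side, fix an admissible triple and all indices except $i_\mu$ and $j_\nu$. Since $\nu\notin D$, this fixes $J=j(D)$. It also fixes
$$g=Q_{i_\nu j_\mu}\prod_{o\ne\mu,\nu}Q_{i_oj_o},$$
which is a nonnegative function of at most $2T-2$ variables. The sum over $i_\mu$ and $j_\nu$ equals $\widetilde{\mathbb E}[g\,Q(S_J)]$, and (C.3) applies. The sum of $g$ over the remaining indices is $x^{T-1}$. Since $\Xi=k^2T^{d+3}\varepsilon$, we conclude that
$$\widetilde{\mathbb E}[x^T]\le\Xi\,\widetilde{\mathbb E}[x^{T-1}].\tag{C.4}$$

To pass to the first moment, use the identity
$$(x-\Xi)(x^{T-1}-\Xi^{T-1})=\sum_{m=0}^{T-2}\Xi^{T-2-m}\,x^m(x-\Xi)^2 .$$
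Each $x^m$ is a sum of nonnegative functions of at most $2m$ variables. The right side is therefore a sum of squares of elements of $\mathcal F_{2T}$. By (C.1) and (C.4),
$$\Xi^{T-1}\,\widetilde{\mathbb E}[x-\Xi]\le\widetilde{\mathbb E}\big[(x-\Xi)x^{T-1}\big]\le0 .$$
Finally, (C.1) implies $(\widetilde{\mathbb E}\Delta_e)^2\le\widetilde{\mathbb E}[\Delta_e^2]$. Hence $\|\widetilde{\mathbb E}Z-G\|_P^2\le\widetilde{\mathbb E}[x]\le\Xi$, and clipping does not increase the error. ∎

**Remark 1 (Solving the Program).** Add the slack $N^{-C_1rT}$ to the right side of (C.2). Use as coordinates the values of $\widetilde{\mathbb E}$ on a product basis that is orthonormal for the uniform distribution on assignments. The feasible set then lies in a ball of radius $N^{O(rT)}$.

On the good event, it also contains a ball of radius $N^{-O(rT)}$ within the hyperplane $\widetilde{\mathbb E}[1]=1$. For the center, mix the evaluation found above with a small multiple of the uniform expectation. The ellipsoid method therefore finds a feasible point in time $N^{O(rT)}$.

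The slack adds at most $N^{-C_1rT}N^{O(rT)}$ to (C.4), where the implied constant does not depend on $C_1$. Since $\Xi\ge1/N$, a large absolute constant $C_1$ makes the final bound at most $\Xi+1/N$.

## D Bounding the Error from the Unlabeled Samples

Let $\zeta=C_0\ell/M$, where $C_0$ is a large absolute constant. Step 3 is carried out only if $n\zeta\le1$. Split the unlabeled sample into three batches of size $M_0=\lfloor M/3\rfloor$.

### D.1 Estimating the Features

For each $\hat\pi\in M^{-1}\mathbb Z\cap[0,1]$, use the three batches in turn to compute
$$\hat w_i=\max(\hat p_i,\hat\pi)+2\zeta,\qquad v_j=\frac1n+\frac2n\sum_i\frac{\widehat P_{ij}}{\hat w_i},\qquad\widehat H_{ij}=\frac{\widehat P_{ij}}{\sqrt{\hat w_iv_j}}.$$
Here $\hat p$ is the empirical row marginal. Let the columns of $U$ be the top $d$ left singular vectors of $\widehat H$. Put $W=\operatorname{diag}(\hat w)$ and $X=W^{-1/2}U$. The transposed construction gives column features $X'$ for each threshold $\hat\pi'$ in the same grid.

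**Lemma 7.** *Suppose that $(P,G)$ is $s$-aligned with $s>0$. Fix a grid point $\hat\pi$ within $1/M$ of $\pi$, and put $\epsilon=15\sqrt{n\zeta}/s$. With probability at least $1-1/M$, both of the following hold.*

1. *$\|Xz\|_p\le\sqrt2\,\|z\|$ for all $z\in\mathbb R^d$.*
2. *For every column $f$ of $G$, there is $z$ with $\|z\|\le\sqrt{3n}$ and $\|f-Xz\|_p\le\epsilon$.*

*Proof.* The concentration bounds below fail with total probability $O(n)e^{-M_0\zeta/5}$. This is at most $1/M$ when $C_0$ is large.

Put $w_i=\max(p_i,\pi)$. The scalar case of Fact 1 gives $|\hat p_i-p_i|\le\sqrt{\zeta p_i}+\zeta$ for all $i$. Hence $|\hat w_i-2\zeta-w_i|\le\sqrt{\zeta w_i}+\zeta$, which implies
$$\hat w_i\ge\frac{w_i+\zeta}2,\qquad(\hat w_i-w_i)^2\le20\,\zeta\hat w_i.\tag{D.1}$$
In particular $p_i\le2\hat w_i$, and statement 1 follows. We also have $2\zeta\le\hat w_i\le3$.

Let $\gamma_j=n^{-1}\sum_iP_{ij}/\hat w_i$, so that $\sum_j\gamma_j\le2$. The empirical versions of $\gamma_j$ and of $\sum_j\gamma_j$ are averages of variables in $[0,1/(2n\zeta)]$. Apply Fact 2 to the sum and to each $\gamma_j\ge1/n$. This gives
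$$v_j\ge\max(\gamma_j,1/n)\ \text{ for all }j,\qquad\sum_jv_j\le9.$$

Conditionally on the first two batches, $\widehat H$ has mean $H_{ij}=P_{ij}/\sqrt{\hat w_iv_j}$, a matrix of rank at most $d$. A single sample contributes a matrix of norm at most $\sqrt{n/(2\zeta)}$. Its two second-moment matrices are diagonal, with entries
$$\sum_j\frac{P_{ij}}{\hat w_iv_j}\le2n\qquad\text{and}\qquad\sum_i\frac{P_{ij}}{\hat w_iv_j}=\frac{n\gamma_j}{v_j}\le n .$$
Fact 1 gives $\|\widehat H-H\|\le\sqrt{n\zeta}$. By Fact 3, $\|(I-UU^\top)H\|\le2\sqrt{n\zeta}$.

Let $f$ be a column of $G$. By alignment, $s\,w\circ f=Pg$ for a vector $g\in[-1,1]^n$. Therefore
$$W^{-1/2}(w\circ f)=s^{-1}H(\sqrt v\circ g),\qquad\|\sqrt v\circ g\|\le3.$$
By (D.1), $\|W^{1/2}f-W^{-1/2}(w\circ f)\|\le\sqrt{20n\zeta}$. Take $z=U^\top W^{1/2}f$. Then $\|z\|\le\sqrt{3n}$, and
$$\|f-Xz\|_p\le\sqrt2\,\|(I-UU^\top)W^{1/2}f\|\le\sqrt2\,\big(6/s+\sqrt{20}\big)\sqrt{n\zeta}\le\epsilon.\qquad∎$$

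### D.2 From Features to Predictors

For every pair of thresholds $(\hat\pi,\hat\pi')$, Step 3 lists all matrices
$$\Big[\sum_{o=1}^r\sigma_o\,[Xz_o/\sigma_o]_{\sqrt r}\,[X'z'_o/\sigma_o]_{\sqrt r}^\top\Big]_1,$$
where $\sigma_o\in M^{-1}\mathbb Z\cap(0,r]$ and $z_o,z_o'\in(M^{-1}\mathbb Z\cap[-2n,2n])^d$. The list has $M^{O(dr)}$ members.

**Proposition 2.** *Suppose that $(P,G)$ is $s$-aligned with $s>0$. With probability at least $1-2/M$, some listed matrix $Z$ satisfies $\|Z-G\|_P\le7r^2\epsilon$.*

*Proof.* Assume the conclusions of Lemma 7 and of its transpose. The list contains zero, so we may suppose $G\ne0$.

Let $G_{IJ}$ be a maximal-volume submatrix of order $\operatorname{rank}G$, with singular value decomposition $\sum_o\sigma_o^*u_ov_o^\top$. Then $0<\sigma_o^*\le r$. By Fact 4,
$$G=\sum_o\sigma_o^*f_og_o^\top,\qquad f_o=G_{\cdot J}G_{IJ}^{-1}u_o,\qquad g_o=(G_{IJ}^{-1}G_{I\cdot})^\top v_o,$$
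and all entries of $f_o$ and $g_o$ are bounded by $\sqrt r$.

The vector $\sigma_o^*f_o=G_{\cdot J}v_o$ combines columns of $G$ with coefficients of $\ell_1$ norm at most $\sqrt r$. By Lemma 7, it is within $\sqrt r\epsilon$ in $\|\cdot\|_p$ of some $Xz$ with $\|z\|\le\sqrt{3rn}\le2n$. Round $z$ to a grid point $z_o$, and round $\sigma_o^*$ up to a grid point $\sigma_o$. Since $\sqrt{2d}/M\le\epsilon$,
$$\|\sigma_of_o-Xz_o\|_p\le3\sqrt r\,\epsilon .$$
Thus $\hat f_o=[Xz_o/\sigma_o]_{\sqrt r}$ satisfies $\sigma_o\|\hat f_o-f_o\|_p\le3\sqrt r\epsilon$. Construct $\hat g_o$ in the same way.

All four vectors are bounded by $\sqrt r$, so only the marginals of $P$ enter the next estimate:
$$\|\sigma_o\hat f_o\hat g_o^\top-\sigma_o^*f_og_o^\top\|_P\le\sigma_o\sqrt r\big(\|\hat f_o-f_o\|_p+\|\hat g_o-g_o\|_q\big)+\frac rM\le7r\epsilon .$$
Sum over $o$, taking $z_o=0$ for any unused terms. The final clipping does not increase the error. ∎

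## E Proof of the Main Results

**Proof of Theorem 1.** If $N<L^2n$, return zero, whose risk is at most $1\le L^2n/N$. Otherwise run Steps 1 and 2, and return zero if the solver finds no solution within its time bound. By Lemma 1, Proposition 1 and Remark 1,
$$\mathbb E\|\widehat Z-G\|_P^2\le k^2T^{d+3}r^2L^{d+15}\,\frac nN+\frac5N .$$
Here $k=4dr^2$, $T=O(d^3r^4)$ and $L=O(d\log N)$, which gives the stated risk. The running time is $(n+N)^{O(rT)}$. ∎

**Proof of Theorem 2.** The candidates in Step 4 are independent of the labels used to choose among them. The logarithm of their number is $O(dr\ell)$. By Fact 5, the risk of $\widehat G$ is at most $Cdr\ell/N$ plus twice the expected risk of the best candidate.

The zero matrix bounds this last quantity by $1$, and Theorem 1 bounds it by $(2dr\ell)^{Cd}n/N$. If $s>0$ and $n\zeta\le1$, Proposition 2 also bounds it by
$$49r^4\epsilon^2+\frac2M\le C\,\frac{r^4\ell n}{s^2M}.$$
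If $s=0$ or $n\zeta>1$, this third bound already follows from the first. ∎

**Proof of Theorem 3.** We use the methods of Assouad and Le Cam. By leaving one row and one column empty if necessary, we may assume that $n$ is even. Labels take values in $\{-1,1\}$. Fix $v\in\{-1,1\}^n$ with $\sum_jv_j=0$.

*The term $\min\{1,n/(N+s^2M)\}$.* For $\omega\in\{-1,1\}^{n/2}$, set $u=(\omega,-\omega)$ and
$$G=\delta uv^\top,\qquad P_{ij}=\frac{1+sG_{ij}}{n^2},\qquad\delta^2=\frac1{54}\min\Big\{1,\frac n{N+s^2M}\Big\}.$$
The matrix $P$ has rank at most two and uniform marginals. The pair is $s$-aligned, with $\pi=\pi'=0$, $K=vv^\top$ and $K'=uu^\top$.

Flipping one coordinate of $\omega$ changes two rows. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence. Each observed position contributes at most $16s^2\delta^2/n$. Each label contributes at most $(2/n)\cdot4\delta^2/(1-\delta^2)\le11\delta^2/n$. The total is at most
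$$27(N+s^2M)\delta^2/n\le1/2.$$
By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. So for uniformly random $\omega$, every guess of $\omega_i$ is wrong with probability at least $1/4$.

Given an estimator, put $z=\widehat Gv/n$. Since $P_{ij}\ge1/(2n^2)$, Cauchy–Schwarz gives
$$\|\widehat G-G\|_P^2\ge\frac1{2n}\sum_{i\le n/2}(z_i-\delta\omega_i)^2 .$$
Guessing $\omega_i$ by the sign of $z_i$ shows that the average risk is at least $\delta^2/16$.

*The term $1/N$.* Take $P_{ij}=(1+v_iv_j/2)/n^2$ and $G=\pm\delta vv^\top$, with $\delta^2=1/(11N)$. Both pairs are $s$-aligned, with $\pi=\pi'=0$ and $K=K'=2sG$. The positions have the same law in both instances, so the divergence is at most $4N\delta^2/(1-\delta^2)\le1/2$. The two matrices are at distance $2\delta$ in $\|\cdot\|_P$. Every estimator therefore has risk at least $\delta^2/4$ on one of them.

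The larger of the two lower bounds is at least half their sum. ∎

## F Classic Results Required for the Proofs

The following results are standard.

**Fact 1 (Matrix Bernstein Inequality; Tropp 2015, Corollary 6.2.1).** Let $\bar X$ be the average of $m$ independent copies of an $n\times n$ random matrix $X$. Suppose that $\|X\|\le b$ and $\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)\le v$. Then, for $u>0$,
$$\mathbb P(\|\bar X-\mathbb EX\|\ge u)\le2n\exp\Big(-\frac{mu^2}{2v+4bu/3}\Big).$$

**Fact 2 (Chernoff Bounds).** Let $\bar X$ be the average of $m$ independent copies of a variable $X\in[0,b]$, and let $u>0$. If $\mathbb EX\le u$, then $\mathbb P(\bar X\ge2u)\le e^{-mu/(3b)}$. If $\mathbb EX\ge u$, then $\mathbb P(\bar X\le u/2)\le e^{-mu/(8b)}$.

**Fact 3 (Truncated Singular Value Decomposition).** Suppose that $\operatorname{rank}A\le m$ and $\|\widehat A-A\|\le u$. Let $\Pi$ project onto the top $m$ left singular vectors of $\widehat A$. Then
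$$\|\Pi\widehat A-A\|\le2u,\qquad\|\Pi\widehat A-A\|_{\rm Fr}^2\le8mu^2,\qquad\|(I-\Pi)A\|\le2u.$$
All three follow from $\|(I-\Pi)\widehat A\|\le u$.

**Fact 4 (Maximal Volume; cf. Goreinov and Tyrtyshnikov 2001).** From a finite family of vectors, choose a basis of its span with the largest volume. Every vector of the family is a combination of this basis with coefficients in $[-1,1]$.

Similarly, let $G_{IJ}$ have the largest absolute determinant among the submatrices of $G$ of order $\operatorname{rank}G$. Then $G=G_{\cdot J}G_{IJ}^{-1}G_{I\cdot}$, and all entries of $G_{\cdot J}G_{IJ}^{-1}$ and $G_{IJ}^{-1}G_{I\cdot}$ lie in $[-1,1]$. Both bounds follow from Cramer's rule.

**Fact 5 (Hold-out Selection; Györfi et al. 2002, Theorem 7.1).** Let $\mathcal L\subset[-1,1]^{n\times n}$ be finite, and let $\widehat G\in\mathcal L$ minimize the squared error on $m$ independent labeled samples. Under Assumption 1,
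$$\mathbb E\|\widehat G-G\|_P^2\le2\min_{Z\in\mathcal L}\|Z-G\|_P^2+C\,\frac{1+\log|\mathcal L|}{m}.$$
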